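# Deciding Ground Confluence Modulo List Permutation with Linear Invariants for Terminating One-Pass Constraint Handling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many programs in Constraint Handling Rules (CHR) are confluent only on well-sorted ground states that satisfy an invariant, and only if the order of certain lists is ignored. The known criteria for this property leave infinitely many proof obligations. A state with a list variable has infinitely many minimal ground extensions, and all their permutations have to be considered as well.

We show that the property is decidable for terminating *one-pass* programs. Such programs have no guards, repeat no variable within a head or within a body, never lengthen the lists that they match, and never inspect their other data. The invariant may be any conjunction of linear inequalities on the numbers of constraints that the program maintains. The equivalence permutes designated lists. Rules may have several heads, the store may grow without bound, and data may be integers, terms and nested multi-sets. The proof bounds the size of a counterexample by means of a polynomial ideal over a skew field. The problem contains the equivalence problem of deterministic multitape automata. It becomes undecidable if matched lists may be copied, compared or lengthened.

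## 1 Introduction

A terminating program is *confluent* if its answer does not depend on the order in which rules are applied. For *Constraint Handling Rules (CHR)*, this can be decided by joining finitely many critical pairs [1].

The classical test rejects many correct programs, because it includes states that are never used and distinguishes different representations of the same answer. *Invariant-based confluence* [8] removes the first cause, and *confluence modulo equivalence* [5] removes the second. Gall and Frühwirth [10] combined the two for the standard semantics of CHR. Their criterion extends overlaps and rule states minimally until the invariant holds. It then compares the extended rule states with all states equivalent to them.

This criterion is not a decision procedure, for two reasons that are pointed out in [10]. There may be infinitely many minimal extensions, and there may be infinitely many equivalent states to consider. Both problems arise as soon as a program recurses over a ground list whose order is irrelevant. Christiansen and Kirkeby [6] name the infinitely many cases caused by groundness as a principal defect of the approach. Some restriction is unavoidable, since ground confluence is undecidable even for terminating rewrite systems [14]. The question is whether a class with recursion over lists and with the multi-headed rules of CHR admits a finite test.

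We give such a class. In a *one-pass* program, some arguments are lists that are consumed from the front. The others are data that can be built, moved and discarded, but not inspected. There are no guards, and no variable is repeated within a head or within a body. The running example of [5, 10] is of this kind.

Our contributions are

- a computable bound on the smallest counterexample to ground confluence modulo list permutation, and hence a decision procedure, for terminating one-pass programs under a linear counting invariant (Theorem 3),
- a method for obtaining the bound, which turns a counterexample into a polynomial over a skew field and shortens it by division (Section 4), and
- a proof that each of the three restrictions on consumed lists is needed for decidability (Theorem 4).

The difficulty is that two computations may consume the same lists at unrelated speeds, while each builds up an unbounded store that decides what it can consume next. The first phenomenon alone is the equivalence problem of deterministic multitape automata, a long-standing problem that was solved by Harju and Karhumäki [12]. We use their skew field. Their argument counts dimensions and needs finitely many control states. We replace it by an argument about polynomial ideals, which applies because CHR is monotonic.

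Section 2 collects the background, and Section 3 introduces one-pass programs. The finite test is proved in Section 4 and the undecidability results in Section 5. Section 6 compares the results with earlier work. Two algebraic lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Confluence Modulo Equivalence

Let $(\Sigma,\mapsto)$ be a state transition system and $\approx$ an equivalence relation on $\Sigma$. A state without successors is *final*. States $\sigma,\sigma'$ are *joinable modulo $\approx$* if $\sigma\mapsto^*\tau$ and $\sigma'\mapsto^*\tau'$ for some $\tau\approx\tau'$. An *invariant* $\mathcal I$ is a property of states that every step maintains. The states that have it are the *$\mathcal I$-states*. The system is *$\mathcal I$-terminating* if no infinite derivation starts in an $\mathcal I$-state.

**Definition 1 ($\mathcal I$-confluence modulo $\approx$ [10]).** The system is *$\mathcal I$-confluent modulo $\approx$* if $\tau$ and $\tau'$ are joinable modulo $\approx$ whenever $\sigma\approx\sigma'$ are $\mathcal I$-states with $\sigma\mapsto^*\tau$ and $\sigma'\mapsto^*\tau'$. We omit $\mathcal I$ if it holds everywhere.

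**Theorem 1 (Huet [13]).** *A terminating system is confluent modulo $\approx$ if and only if $\tau$ and $\tau'$ are joinable modulo $\approx$ in both of the following situations:*

- *($\alpha$) $\sigma\mapsto\tau$ and $\sigma\mapsto\tau'$,*
- *($\beta$) $\sigma\mapsto\tau$ and $\sigma\approx\tau'$.*

**Definition 2 (conflict).** A *conflict* is a pair of $\mathcal I$-states $\sigma\approx\sigma'$, possibly equal, such that $\sigma\mapsto^*\tau$ and $\sigma'\mapsto^*\tau'$ for final states $\tau\not\approx\tau'$.

An $\mathcal I$-terminating system is $\mathcal I$-confluent modulo $\approx$ exactly if it has no conflict.

### 2.2 Constraint Handling Rules

We use the equivalence-based semantics of CHR [19] on ground states. A *state* is a finite multi-set of ground constraints, or the failed state $\bot$, which is final. The merge operator $\diamond$ is multi-set union, with $\bot\diamond\sigma=\bot$.

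A *rule* has the form $H\Leftrightarrow B$. The head $H$ is a non-empty multi-set of constraints. The body $B$ is $\mathit{false}$ or a multi-set of constraints whose variables occur in $H$. The empty body is written $\mathit{true}$. A kept constraint counts as part of both head and body. For a ground instance $H'\Leftrightarrow B'$ of a rule and a state $\delta\ne\bot$, there is a step $H'\diamond\delta\mapsto B'\diamond\delta$, where $\mathit{false}$ yields $\bot$. Operations such as $+$ in the body are evaluated. A *program* is a finite set of rules.

Derivations are *monotonic*: $\sigma\mapsto^*\tau$ implies $\sigma\diamond\delta\mapsto^*\tau\diamond\delta$.

**Example 1 (Batches of Items).** The first rule below is the example of [5, 10]. The other rules let items arrive in batches. A batch is either unpacked or loaded directly.

$$
\begin{aligned}
\mathit{mset}(L),\mathit{item}(A)&\Leftrightarrow \mathit{mset}([A|L])\\
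\mathit{batch}([A|X])&\Leftrightarrow \mathit{item}(A),\mathit{batch}(X)\\
\mathit{batch}([\,])&\Leftrightarrow \mathit{true}\\
\mathit{mset}(L),\mathit{batch}(X)&\Leftrightarrow \mathit{load}(X,L)\\
\mathit{load}([A|X],L)&\Leftrightarrow \mathit{load}(X,[A|L])\\
\mathit{load}([\,],L)&\Leftrightarrow \mathit{mset}(L)
\end{aligned}
$$

Suppose that the order of all lists is ignored and that a state has at most one $\mathit{mset}$ or $\mathit{load}$ constraint. The overlap $\mathit{mset}(L),\mathit{batch}(X),\mathit{batch}(Y)$ leads to
$$\mathit{load}(X,L),\mathit{batch}(Y)\qquad\text{and}\qquad\mathit{load}(Y,L),\mathit{batch}(X).$$
No rule applies to these states while $X$ and $Y$ are variables. Exposing finitely many elements of $X$ and $Y$ only reproduces the situation for the tails. Yet all ground instances of the pair are joinable modulo permutation, by induction on the lists.

### 2.3 Polynomials over Skew Fields

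A *skew field* satisfies the field axioms except possibly commutativity of multiplication. For a field $\mathbb F$ and a monoid $T$, the ring $\mathbb F[T]$ consists of the formal finite $\mathbb F$-linear combinations of elements of $T$.

**Theorem 2 (Malcev, Neumann [15, 17, 18]; see [12]).** *If $T$ is a direct product of finitely many free monoids, then $\mathbb F[T]$ is a subring of a skew field $K$ in which the elements of $\mathbb F$ are central.*

Indeed, $T$ is contained in a product of free groups. This group can be ordered, and the series over it with well-ordered support form a skew field.

In a polynomial ring over $K$, the indeterminates are understood to commute with each other and with $K$. We need the following effective form of the Artin–Rees lemma. It is essential that the bound does not depend on $K$ or on the coefficients.

**Lemma 1 (division by $t$).** *From $n$ and $D$ one can compute a number $e$ with the following property. Let $K$ be any skew field and $N$ a left ideal of $K[z_1,\dots,z_n,t]$ generated by polynomials of degree at most $D$. Then $t^{e+1}f\in N$ implies $t^ef\in N$.*

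The proof is given in Appendix A.1.

## 3 One-Pass Programs

We separate the arguments that a program builds from those that it consumes.

**Definition 3 (data and streams).** There are finitely many sorts and constraint symbols. A *data sort* is one of the following:

- the integers, with constants and the operations $+$, $-$ and $\cdot$,
- a *bag sort*, whose values are lists over a data sort, with $[\,]$, $[\cdot|\cdot]$ and concatenation,
- a *free sort*, whose values are the finite terms built by finitely many constructors with arguments of data sorts.

Data sorts may be mutually recursive. Lists of a bag sort are identified with their permutations. In each data sort, two different values are designated as *basic*.

A *stream sort* is given by a finite non-empty set of *tags*, each with a data sort. A *cell* is a tag applied to a value of its sort, and a *stream* is a finite list of cells. Each stream sort is declared *ordered* or *unordered*. Every argument of a constraint symbol has a data sort or a stream sort, and all states and rules are well-sorted.

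The *data* of a state are its data arguments and the values in its cells. A cell, stream, constraint or state is *basic* if all its data are basic. We omit the tag of a cell if there is only one, and its value if it plays no role.

**Definition 4 (permutation equivalence).** We write $\sigma\approx\sigma'$ if $\sigma'$ arises from $\sigma$ by permuting the cells within unordered streams. The state $\bot$ is equivalent only to itself.

A *stream term* has the form $[a_1,\dots,a_n]$ or $[a_1,\dots,a_n|X]$, where $n\geq0$, each $a_i$ is a tag applied to a data term, and $X$ is a stream variable.

**Definition 5 (one-pass program).** A program is *one-pass* if every rule $H\Leftrightarrow B$ satisfies the following conditions.

- (P1) No variable occurs twice in $H$, and all data terms in $H$ are variables.
- (P2) No variable occurs twice in $B$.
- (P3) No stream variable is preceded by more cells in $B$ than in $H$.

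By (P1), a rule cannot distinguish the permutations of a list of bag sort. Identifying them is therefore the same, for confluence, as keeping them apart and adding their permutations to $\approx$. Note also that a value from a fixed finite set can be made part of a tag or of a constraint symbol. Such values may then be tested and copied freely.

**Definition 6 (linear invariant).** Let $\#\sigma$ be the vector that gives the number of constraints in $\sigma$ for each symbol. An invariant $\mathcal I$ is *linear* if it is given by an integer matrix $C$ and an integer vector $b$ such that $\mathcal I(\sigma)$ holds if and only if $\sigma=\bot$ or $C\,\#\sigma\le b$.

**Example 2 (Batches of Items (cont.)).** The program of Example 1 is one-pass. The variable $L$ has a bag sort, $X$ has an unordered stream sort, and $A$ has an arbitrary data sort. The invariant is $\#\mathit{mset}+\#\mathit{load}\le1$. On states that consist of $\mathit{mset}$ and $\mathit{item}$ constraints, we obtain the ground versions of the invariant and the equivalence of [10].

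**Example 3 (Multitape Automata).** A deterministic one-way automaton with $n$ tapes is a single-headed one-pass program. Each control state is a symbol with $n$ ordered streams. Acceptance produces a constraint $\mathit{yes}$, and rejection produces nothing. For two automata with initial states $q$ and $q'$, add the rules
$$\mathit{start}(\bar X)\Leftrightarrow q(\bar X),\qquad \mathit{start}(\bar X)\Leftrightarrow q'(\bar X).$$
The program terminates, and it is confluent on ground states exactly if the automata are equivalent.

Until the end of Section 4, $\mathcal P$ is an $\mathcal I$-terminating one-pass program with a linear invariant $\mathcal I$.

We may assume that *a rule discards no stream variable unless its body is $\mathit{false}$*. To achieve this, put $\mathit{drop}(X)$ into the body for each discarded variable $X$. Add the rules $\mathit{drop}([a|X])\Leftrightarrow \mathit{drop}(X)$ and $\mathit{drop}([\,])\Leftrightarrow\mathit{true}$ for all stream sorts and tags, and let the invariant ignore the new symbols. The new program is one-pass and $\mathcal I$-terminating. From any state it reaches the same final states as the old program does from that state without its $\mathit{drop}$ constraints. Hence old conflicts remain conflicts, and deleting the $\mathit{drop}$ constraints from a new conflict gives an old one.

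Fix $h\ge2$ greater than the number of cells in every stream term of $\mathcal P$. A state is *$\ell$-short* if all its streams have at most $\ell$ cells. By (P3), steps preserve $\ell$-shortness for every $\ell\ge h$. We also allow $\ell=\infty$.

### 3.1 Codes for Data

Let $\mathbb F=\mathbb Q(x,y)$ be the field of rational functions in two variables, and let $\nu$ map data values to $\mathbb F$. A function from tuples of data values to an $\mathbb F$-vector space is *multi-affine* if it has the form $d\mapsto p+\nu(d)\,q$ in each argument $d$ when the other arguments are fixed. We call a function on states multi-affine if it is multi-affine in the data whenever everything else is fixed.

**Lemma 2 (codes).** *There is a map $\nu$ from data values and states to $\mathbb F$, with $\nu(\bot)=0$, such that:*

1. *Different values of a sort have different codes, and $\nu(\sigma)=\nu(\sigma')$ if and only if $\sigma\approx\sigma'$.*
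2. *The function $\nu(f(d_1,\dots,d_n))$ is multi-affine for every operation or constructor $f$ on data, and $\nu$ is multi-affine on states.*

*This remains true if streams may contain, besides cells, letters from a fixed finite set.*

The construction adapts the encoding of unordered forests by Boiret, Piórkowski and Schmude [3] and is given in Appendix A.2.

The two basic values of a sort have different codes. By interpolation, every function on basic tuples therefore has exactly one multi-affine extension. Each value of the extension is an $\mathbb F$-linear combination of its values on basic tuples.

**Lemma 3 (replay).** *Let $\sigma\mapsto^*\tau$, and regard the data of $\sigma$ as independent parameters. The same rule applications are possible for all values of the parameters. Whether the resulting state $\tau$ is final or failed does not depend on these values. If $F$ is multi-affine on states, then $F(\tau)$ is multi-affine in the parameters.*

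*Proof.* By (P1), matching depends only on symbols, tags and lengths of streams. By (P1) and (P2), the data of $\tau$ are given by terms in which each parameter occurs at most once overall. If one parameter $d$ varies, at most one datum of $\tau$ changes. By Lemma 2, the code of this datum is an affine function of $\nu(d)$, and hence so is $F(\tau)$. ∎

### 3.2 Conflicts with Few Constraints

Minimal extensions [8, 10] are finite in number if only the counts of constraints are considered. Let $n_0$ range over the vectors of natural numbers whose sum is at most twice the size of the largest head. The set
$$\{\,n \mid n\ge n_0,\ Cn\le b\,\}$$
has finitely many minimal elements by Dickson's lemma. They can be computed, since they are definable in Presburger arithmetic. Let $m$ bound the sum of the entries of each of these minimal elements, for all $n_0$.

**Lemma 4 (few constraints).** *Let $h\le\ell\le\infty$. If there is a conflict between $\ell$-short states, then there is one between basic $\ell$-short states with at most $m$ constraints.*

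*Proof.* The $\ell$-short $\mathcal I$-states, including $\bot$, form a terminating system that is closed under $\approx$. Suppose that it has no conflict between states with at most $m$ constraints. We verify the conditions of Theorem 1.

Consider two steps from a state $\sigma$ in case $\alpha$, or one step in case $\beta$. Let $n_0$ count the constraints that they match. Choose a minimal solution $n$ of $n\ge n_0$ and $Cn\le b$ with $n\le\#\sigma$. Then $\sigma=\sigma_0\diamond\delta$, where $\sigma_0$ contains the matched constraints and $\#\sigma_0=n$. Thus $\sigma_0$ is an $\mathcal I$-state with at most $m$ constraints.

In case $\alpha$, the two successors of $\sigma_0$ reach equivalent final states. By monotonicity, they remain joinable after merging with $\delta$. In case $\beta$, the state equivalent to $\sigma$ has the form $\sigma_0'\diamond\delta'$ with $\sigma_0'\approx\sigma_0$ and $\delta'\approx\delta$. The successor of $\sigma_0$ and the state $\sigma_0'$ reach equivalent final states. They remain joinable after merging with $\delta$ and $\delta'$, respectively. By Theorem 1 there is no conflict between $\ell$-short states, a contradiction.

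So there is such a conflict $(\sigma,\sigma')$ with at most $m$ constraints, leading to final states $\tau\not\approx\tau'$. The state $\sigma'$ is a rearrangement of $\sigma$. Vary the data of $\sigma$ and keep the rearrangement fixed. By Lemma 3, $\nu(\tau)-\nu(\tau')$ is a multi-affine function of these data. It is not identically zero, so it is non-zero for some basic values. These values give the required conflict. ∎

## 4 A Finite Test for Confluence Modulo Equivalence

It remains to bound the lengths of the streams. We first let computations discover their streams one cell at a time. We then represent such computations by polynomials, in which the exponent of an indeterminate $t$ counts how much has been discovered. Lemma 1 will lower this exponent.

### 4.1 Open States

Fix a finite set $\mathcal X$ of stream variables that is large enough to replace all streams in any state with at most $m$ constraints by distinct variables of the right sorts. Let $k=|\mathcal X|$.

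**Definition 7 (open state).** An *open stream* is either a ground stream with fewer than $h$ cells or a word $uXv$. Here $X\in\mathcal X$, and $u,v$ are sequences of cells with $|u|+|v|\le h$ and $|v|\le1$. For an ordered sort, $v$ is empty. The cells of $u$ and $v$ are *visible*, and $X$ is *readable* if $|u|+|v|<h$.

An *open state* is $\bot$ or a multi-set of constraints with ground data and open streams in which no variable occurs twice. It is *saturated* if no variable in it is readable.

The invariant extends to open states by counting. The relation $\approx$ extends by permuting the letters of unordered streams, including the variable. The code $\nu$ extends by Lemma 2. The purpose of $v$ is to express the rotation $aX\approx Xa$.

Open states have two kinds of steps.

- A *rule step* applies a rule as before. A pattern $[a_1,\dots,a_n|Y]$ matches an open stream that begins with $n$ fitting cells, and it binds $Y$ to the rest. A pattern $[a_1,\dots,a_n]$ matches only ground streams. By (P2) and (P3), the result is an open state.
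- A *read step* for a readable variable $X$ is labeled by a letter of the finite alphabet
$$\Gamma_X=\{(X,a)\mid a\text{ is a basic cell of the sort of }X\}\cup\{(X,\mathit{end})\}.$$
The letter $(X,a)$ replaces $X$ by $aX$, and $(X,\mathit{end})$ erases $X$. We write $\sigma\gamma$ for the result of the step with label $\gamma$.

A *run* is a finite sequence of steps. Its *trace* is the product of its labels in the monoid
$$T=\prod_{X\in\mathcal X}\Gamma_X^*.$$
For $w\in T$, let $w_X$ be the component of $X$ and $|w|$ the total length. We write $w'\le w$ if every $w'_X$ is a prefix of $w_X$. A run is *complete* if it ends in a state other than $\bot$ that has no step of either kind.

A *valuation* $\theta$ assigns basic ground streams to the variables. It *extends* $w$ if each $w_X$ spells a prefix of $\theta(X)$ followed by $\mathit{end}$. In this case, $\theta_w$ assigns to each variable the part of its stream that $w$ has not read. We use two facts.

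- (F1) If a run with trace $w$ leads from $\sigma$ to $\tau$ and $\theta$ extends $w$, then $\sigma\theta\mapsto^*\tau\theta_w$. Each rule step gives one step of this derivation.
- (F2) If $\sigma$ is saturated, then every step of $\sigma\theta$ is an instance of a rule step of $\sigma$.

The first is immediate. For the second, a stream $uXv$ in a saturated state has $|u|\ge h-1$, and its instances have at least $h$ cells, while patterns have at most $h-1$ cells.

By (F1), runs maintain $\mathcal I$, and no open $\mathcal I$-state has an infinite sequence of rule steps. By (F2), all instances of the last state of a complete run are final.

The next lemma says that, in the absence of short conflicts, a complete run with a short trace dictates what all competing runs read and what they return.

**Lemma 5 (determinacy).** *Let $e\geq0$ and $\ell=h+2e+k+1$, and assume that there is no conflict between $\ell$-short states. Let $\sigma\approx\sigma'$ be open $\mathcal I$-states, and let a complete run with trace $w$, $|w|\le e$, lead from $\sigma$ to $\tau$. Then every run from $\sigma'$ with a trace $w'\le w$ can be continued to a complete run that has trace $w$ and ends in a state equivalent to $\tau$.*

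*Proof.* We first prove the following claim.

> If a run with trace $w'\le w$ leads from $\sigma'$ to $\rho$, then $\rho\ne\bot$, and $w'_X\ne w_X$ for every variable $X$ that is readable in $\rho$.

Suppose that $\rho=\bot$. Let $\theta$ extend $w$ with empty unread parts. Then $\sigma\theta$ and $\sigma'\theta$ are $\ell$-short and reach the final states $\tau\theta_w$ and $\bot$. This is a conflict.

Now suppose that $X$ is readable in $\rho$ and $w'_X=w_X$. Then $w_X$ does not contain $(X,\mathit{end})$. Rules discard no stream variables, so $X$ occurs in $\tau$, with $h$ visible cells. Let $\theta$ extend $w$ such that $\theta_w(X)$ has $e+1$ cells and all other unread parts are empty. The states $\sigma\theta$ and $\sigma'\theta$ are $\ell$-short, and the final state $\tau\theta_w$ has a stream of length $h+e+1$.

In $\rho\theta_{w'}$, the stream of $X$ has fewer than $h$ visible cells and $e+1$ further cells. Every other stream has at most $h$ visible cells and at most $|w|\le e$ further cells. So $\rho\theta_{w'}$ is $(h+e)$-short, and so is every final state reachable from it. Such a state is not equivalent to $\tau\theta_w$. This is again a conflict, and the claim follows.

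By the claim, whenever a variable $X$ is readable, we can read the next letter of $w_X$ and keep the trace below $w$. Continue the given run by such read steps and by rule steps for as long as possible. The process stops, and the result is a complete run with a trace $w^*\le w$. Let $\tau'$ be its last state.

Apply the claim with the two complete runs exchanged. By induction, every initial part of the run from $\sigma$ to $\tau$ has a trace below $w^*$. Indeed, suppose that such a part has trace $w''\le w^*$ and the next step reads $\gamma\in\Gamma_X$. By the claim, $w''_X$ is a proper prefix of $w^*_X$. Both $w''_X\gamma$ and $w^*_X$ are prefixes of $w_X$, so $w''\gamma\le w^*$. It follows that $w^*=w$.

Finally, let $\theta$ extend $w$ such that the variables of $\tau$, which are also those of $\tau'$, have unread parts of pairwise different lengths below $k$. Then $\sigma\theta$ and $\sigma'\theta$ are $\ell$-short, so $\tau\theta_w\approx\tau'\theta_w$. This equivalence pairs streams of equal length. Hence two paired streams either come from the same variable or are both ground already in $\tau$ and $\tau'$. In the first case, we cancel the common unread part, as a suffix for ordered sorts and as a multi-set for unordered sorts. This gives $\tau\approx\tau'$. ∎

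### 4.2 The Ideal of a Program

Let $K\supseteq\mathbb F[T]$ be a skew field as in Theorem 2. Consider the polynomial ring over $K$ with the following finitely many indeterminates:

- $z_c$ for each basic constraint $c$ that can occur in an open state,
- $o_X$ for each $X\in\mathcal X$, which marks the absence of $X$,
- $s_i$ for each row of $C$, which records the slack of that inequality, and
- $t$.

For a vector $n$ of natural numbers, $s^n$ abbreviates $\prod_i s_i^{n_i}$. Let $c\mapsto Z(c)$ be the multi-affine extension of $c\mapsto z_c$ to constraints with arbitrary data. For a multi-set $\sigma$, let $Z(\sigma)$ be the product of the $Z(c)$ with $c\in\sigma$. An open $\mathcal I$-state is represented by
$$[\sigma]=Z(\sigma)\cdot s^{\,b-C\#\sigma}\cdot\prod_{X\text{ not in }\sigma}o_X,\qquad [\bot]=0 .$$
The function $\sigma\mapsto[\sigma]$ is multi-affine.

**Definition 8 (program ideal).** The left ideal $N$ is generated by the following finitely many polynomials.

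- (G1) Let $H\mapsto B$ be a rule step between open states such that $H$ is basic and is matched entirely by the head. The invariant is not required of $H$ or $B$. If $B=\bot$, take $Z(H)$. Otherwise split $\Delta=C\#H-C\#B$ into its positive and negative parts, $\Delta=\Delta^+-\Delta^-$, and take
$$s^{\Delta^-}Z(H)-s^{\Delta^+}Z(B).$$
- (G2) For basic constraints $c\approx c'$, take $z_c-z_{c'}$.
- (G3) For a basic constraint $c$ with a readable variable $X$, put $\epsilon=(X,\mathit{end})$ and take
$$z_c-t\Big(\epsilon\, o_X z_{c\epsilon}+\sum_{\gamma\in\Gamma_X\setminus\{\epsilon\}}\gamma\, z_{c\gamma}\Big).$$

Let $W$ be the set of left $K[t]$-linear combinations of the polynomials $[\sigma]$. It has a basis that consists of the monomials $[\sigma]$ of the basic open $\mathcal I$-states other than $\bot$.

The program need not be confluent outside the invariant. The following lemma shows that the states outside the invariant contribute no relations to $W$.

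**Lemma 6 (relations).** *The set $N\cap W$ is spanned over $K[t]$ by the following polynomials, where $\sigma$ ranges over the open $\mathcal I$-states:*

- *(R1) $[\sigma]-[\sigma']$ for a rule step $\sigma\mapsto\sigma'$,*
- *(R2) $[\sigma]-[\sigma']$ for $\sigma\approx\sigma'$,*
- *(R3) $[\sigma]-t\sum_{\gamma\in\Gamma_X}\gamma\,[\sigma\gamma]$ for $X$ readable in $\sigma$.*

*Proof.* These polynomials lie in $W$. They are multi-affine in the data of $\sigma$, so it suffices to show membership in $N$ for basic $\sigma$. Then (R3) is a monomial multiple of (G3), and (R2) is a sum of monomial multiples of (G2). If $\sigma'=\bot$, then (R1) is a multiple of $Z(H)$. Otherwise both states satisfy $\mathcal I$, so
$$b-C\#\sigma\ge0\qquad\text{and}\qquad b-C\#\sigma+\Delta=b-C\#\sigma'\ge0 .$$
Hence $b-C\#\sigma\ge\Delta^-$, and (R1) is a monomial multiple of (G1).

For the converse, assign to each monomial a *weight* in $\mathbb Z^{\mathcal X}\times\mathbb Z^q$, where $q$ is the number of rows of $C$. Weights are additive. The weight of $z_c$ consists of the indicator vector of the variables of $c$ and the vector $C\#c$. The weights of $o_X$ and $s_i$ are the unit vectors for $X$ and for row $i$, and $t$ has weight zero. Put $\omega=((1,\dots,1),b)$.

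The monomials of weight $\omega$ without $t$ are exactly the elements of the basis of $W$. So $W$ is the homogeneous component of weight $\omega$. All generators are homogeneous for the weight. For (G1) this uses that $H$ and $B$ have the same variables.

Thus $N\cap W$ is spanned by the products $\mu g$ of weight $\omega$, where $g$ is a generator and $\mu$ is a monomial without $t$. The product of $\mu$ with the first term of $g$ is $[\sigma]$ for a basic open $\mathcal I$-state $\sigma$. Then $\mu g$ is an instance of (R1), (R2) or (R3) for $\sigma$. ∎

The number of indeterminates and a bound on the degrees of the generators can be computed from $\mathcal P$ and $\mathcal I$. From now on, $e$ is the number that Lemma 1 gives for these values, and
$$\ell=h+2e+k+1 .$$

If there are no short conflicts, the relations hold for the results of computations, up to order $e$ in $t$.

**Lemma 7 (evaluation).** *Assume that there is no conflict between $\ell$-short states. Then there is a left $K[t]$-linear map $E:W\to K[t]/(t^{e+1})$ that vanishes on $N\cap W$ and satisfies $E([\tau])=\nu(\tau)$ for every open $\mathcal I$-state $\tau$ without steps.*

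*Proof.* For an open $\mathcal I$-state $\sigma$, put
$$S(\sigma)=\sum_w t^{|w|}\,w\,\nu(\tau_w).$$
Here $w$ ranges over the traces of length at most $e$ of complete runs from $\sigma$, and $\tau_w$ is the last state of such a run. By Lemma 5, the value $\nu(\tau_w)$ does not depend on the choice of the run. In particular, $S(\tau)=\nu(\tau)$ if $\tau$ has no steps, including the case $\tau=\bot$.

Lemma 3 applies to runs as well, because read steps only insert constants or erase a variable. So the set of traces in the sum does not depend on the data of $\sigma$, and $S$ is multi-affine. Define $E([\sigma])=S(\sigma)$ on the basis of $W$. Since $\mathbb F$ is central in $K$, both sides of this equation are multi-affine. Hence it holds for all open $\mathcal I$-states.

We check the relations of Lemma 6.

(R1) A complete run from $\sigma'$ gives a complete run from $\sigma$ with the same trace and last state. Conversely, let $w$ be a trace in the sum for $\sigma$. By Lemma 5, the step $\sigma\mapsto\sigma'$ can be continued to a complete run with trace $w$ and an equivalent last state. Hence $S(\sigma)=S(\sigma')$.

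(R2) Apply Lemma 5 to the empty run, in both directions.

(R3) Rule steps add no visible cells to the stream of $X$, so every complete run from $\sigma$ reads $X$. A trace $w$ in the sum for $\sigma$ therefore has a unique factorization $w=\gamma w'$ with $\gamma\in\Gamma_X$. By Lemma 5, the read step to $\sigma\gamma$ can be continued to a complete run with trace $w$ and an equivalent last state. The continuation has trace $w'$. Conversely, a complete run from $\sigma\gamma$ with trace $w'$ gives one from $\sigma$ with trace $\gamma w'$. Hence $S(\sigma)=t\sum_\gamma\gamma\,S(\sigma\gamma)$ modulo $t^{e+1}$. ∎

### 4.3 The Test

In the other direction, a conflict of any length gives a relation whose lowest term does not evaluate to zero.

**Lemma 8 (relation of a conflict).** *Suppose that there is a conflict. Then there are a number $j$, an element $g\in W$, and open $\mathcal I$-states $\lambda_w,\lambda'_w$ without steps for all $w\in T$ of length $j$, such that*
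$$t^j\Big(\sum_{|w|=j}w\,\big([\lambda_w]-[\lambda'_w]\big)+tg\Big)\in N$$
*and $\lambda_w\not\approx\lambda'_w$ for at least one such $w$.*

*Proof.* By Lemma 4, there is a conflict $(\sigma,\sigma')$ between basic states with at most $m$ constraints. Every permutation of a list is a composition of two moves: swapping the first two cells, and moving the first cell to the end. Connect $\sigma$ to $\sigma'$ by such moves, using one trivial move if they are equal. Every state in the chain reaches a final state. By transitivity, some adjacent pair is a conflict. So we may assume that $\sigma$ and $\sigma'$ differ by at most one move.

Replace the streams by distinct variables, except that the affected stream is represented by $aa'X$ and $a'aX$, or by $aX$ and $Xa$. We obtain open $\mathcal I$-states $\rho\approx\rho'$ and a valuation $\theta$ with $\rho\theta=\sigma$ and $\rho'\theta=\sigma'$.

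Let $\sigma\mapsto^*\tau$ and $\sigma'\mapsto^*\tau'$ with final states $\tau\not\approx\tau'$. By symmetry, assume that $\tau\ne\bot$. Lift both derivations to runs from $\rho$ and $\rho'$ as follows. Read according to $\theta$ until the state is saturated, imitate the next step by (F2), and repeat. At the end, saturate once more. Both runs end in states without steps. Let $n$ bound the lengths of their traces.

Extend the first run to a tree with root $\rho$. An inner node has either one child, reached by a rule step, or all children $\kappa\gamma$ with $\gamma\in\Gamma_X$, where $\kappa$ is its state and $X$ is one readable variable. A node is a leaf exactly if its state has no steps or its trace has length $n+1$. The tree is finite by termination and König's lemma. Different branches part at different letters for the same variable. So different leaves have different traces, and $\theta$ extends the trace of only one leaf.

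For $|w|\le n$, let $\lambda_w$ be the state at the leaf with trace $w$, or $\bot$ if there is no such leaf. Applying (R1) and (R3) from the root downwards gives
$$[\rho]\equiv\sum_{|w|\le n}t^{|w|}\,w\,[\lambda_w]\pmod{N+t^{n+1}W}.$$
Define $\lambda'_w$ in the same way from the second run. Since $[\rho]-[\rho']\in N$ by (R2),
$$\sum_{|w|\le n}t^{|w|}\,w\,\big([\lambda_w]-[\lambda'_w]\big)\in N+t^{n+1}W. \tag{1}$$

Let $w$ be the trace of the first run, so that $\lambda_w\theta_w=\tau\neq\bot$. Suppose that $\lambda_w\approx\lambda'_w$. Then the second tree has a leaf with trace $w$. As $\theta$ extends $w$, this leaf is the end of the second run. Thus $\tau'=\lambda'_w\theta_w\approx\tau$, a contradiction.

Hence there is a least length $j\le n$ of a trace $w$ with $\lambda_w\not\approx\lambda'_w$. The terms of (1) with $|w|<j$ lie in $N$ by (R2), and those with $|w|>j$ lie in $t^{j+1}W$. This gives the stated relation. ∎

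**Theorem 3 (finite test).** *Let $\mathcal P$ be a one-pass program and $\mathcal I$ a linear invariant of $\mathcal P$, and let $\mathcal P$ be $\mathcal I$-terminating. One can compute numbers $m$ and $\ell$ such that the following statements are equivalent:*

1. *$\mathcal P$ is $\mathcal I$-confluent modulo $\approx$ on well-sorted ground states.*
2. *There is no conflict between basic $\ell$-short states with at most $m$ constraints.*

*In particular, statement 1 is decidable for such $\mathcal P$ and $\mathcal I$.*

*Proof.* Take $m$ from Section 3.2 and $\ell$ from Section 4.2. Clearly statement 1 implies statement 2.

Assume statement 2. By Lemma 4 there is no conflict between $\ell$-short states, so Lemma 7 provides the map $E$. Suppose that there is a conflict nevertheless. By Lemma 8, we have $t^j(f+tg)\in N$, where $g\in W$ and
$$f=\sum_{|w|=j}w\,\big([\lambda_w]-[\lambda'_w]\big).$$
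Put $i=\min(j,e)$. Repeated use of Lemma 1 gives $t^i(f+tg)\in N$. This polynomial also lies in $W$, so
$$t^iE(f)+t^{i+1}E(g)=0\quad\text{in }K[t]/(t^{e+1}).$$
The value
$$E(f)=\sum_{|w|=j}w\,\big(\nu(\lambda_w)-\nu(\lambda'_w)\big)$$
is a constant in $\mathbb F[T]\subseteq K$. Since $i\le e$, comparing the coefficients of $t^i$ shows that this constant is zero. But distinct traces are linearly independent over $\mathbb F$, and at least one of the differences is non-zero by Lemma 2. This contradiction proves statement 1.

Only finitely many states occur in statement 2. Each has finitely many derivations, because $\mathcal P$ is $\mathcal I$-terminating and finitely branching. So statement 2 is decidable. ∎

The test itself only runs the program on finitely many ground states. No computation in $K$ is required.

**Example 4 (Batches of Items (cont.)).** Let the items be integers with basic values $0$ and $1$, and let $L_0,L_1$ be the basic bags. Reading a batch is described by the generator
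$$z_{\mathit{batch}(X)}-t\big((X,\mathit{end})\,o_X z_{\mathit{batch}([\,])}+(X,0)\,z_{\mathit{batch}([0|X])}+(X,1)\,z_{\mathit{batch}([1|X])}\big).$$
For basic $L$ and $A$, the first rule gives
$$z_{\mathit{mset}(L)}\,z_{\mathit{item}(A)}-(1-p)\,z_{\mathit{mset}(L_0)}-p\,z_{\mathit{mset}(L_1)},\qquad p=\frac{\nu([A|L])-\nu(L_0)}{\nu(L_1)-\nu(L_0)} .$$
Thus a bag of any size is stored in a coefficient, and the unboundedly many $\mathit{item}$ constraints are stored in exponents.

The program passes the test. If an $\mathit{mset}$ or $\mathit{load}$ constraint is present, the final state is one $\mathit{mset}$ constraint with all items. Otherwise it consists of the unpacked items. By Theorem 3, checking this on the finitely many test states replaces the induction of Example 1. Without the invariant, the test fails at the state $\mathit{mset}(L_0),\mathit{mset}(L_1),\mathit{item}(0)$.

## 5 Necessity of the Restrictions on Streams

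A one-pass program cannot copy, compare or lengthen a stream. Each of these operations lets two readers work on the same contents, as in a multi-head automaton [20].

**Theorem 4 (undecidability).** *Confluence on well-sorted ground states is undecidable for terminating programs if Definition 5 is relaxed in any one of the following ways:*

1. *a stream variable may occur twice in a body,*
2. *a stream variable may occur twice in a head,*
3. *a stream variable may be preceded by one more cell in the body than in the head.*

*This holds for single-headed rules, ordered streams and the trivial invariant.*

*Proof.* Let $(u_1,v_1),\dots,(u_n,v_n)$ be an instance of Post's correspondence problem with non-empty words. We use streams with the tags $1,\dots,n$ and integer values. The values are ignored, and new cells get the value $0$. For a stream $X$, let $u(X)$ and $v(X)$ be the concatenations of the words selected by its tags.

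Introduce a symbol $c_{p,q}$ for all words $p,q$ that are no longer than the longest word of the instance. For all letters $a\ne a'$ and all tags $i$, take the rules
$$
\begin{aligned}
c_{ap,aq}(X,Y)&\Leftrightarrow c_{p,q}(X,Y), & c_{ap,a'q}(X,Y)&\Leftrightarrow\mathit{true},\\
c_{\varepsilon,q}([i|X],Y)&\Leftrightarrow c_{u_i,q}(X,Y), & c_{\varepsilon,aq}([\,],Y)&\Leftrightarrow\mathit{true},\\
c_{ap,\varepsilon}(X,[i|Y])&\Leftrightarrow c_{ap,v_i}(X,Y), & c_{ap,\varepsilon}(X,[\,])&\Leftrightarrow\mathit{true},\\
c_{\varepsilon,\varepsilon}([\,],[\,])&\Leftrightarrow\mathit{yes}, & c_{\varepsilon,\varepsilon}([\,],[i|Y])&\Leftrightarrow\mathit{true}.
\end{aligned}
$$
These rules are one-pass and terminate. Exactly one of them applies to each ground constraint $c_{p,q}(X,Y)$. The constraint reduces to $\mathit{yes}$ if $p\,u(X)=q\,v(Y)$, and to the empty state otherwise.

For every $i$, add the following rules in the respective case:

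1. $\mathit{start}_i(X)\Leftrightarrow\mathit{true}$ and $\mathit{start}_i(X)\Leftrightarrow c_{u_i,v_i}(X,X)$.
2. $\mathit{start}_i(X,X)\Leftrightarrow\mathit{true}$ and $\mathit{start}_i(X,Y)\Leftrightarrow c_{u_i,v_i}(X,Y)$.
3. $\mathit{start}_i(X)\Leftrightarrow\mathit{true}$ and $\mathit{start}_i(X)\Leftrightarrow\mathit{copy}_i(X,[\,],[\,])$, and for all tags $j$
$$
\begin{aligned}
\mathit{copy}_i([j|X],Y,Z)&\Leftrightarrow\mathit{copy}_i(X,[j|Y],[j|Z]),\\
\mathit{copy}_i([\,],Y,Z)&\Leftrightarrow c_{u_i,v_i}(Y,Z).
\end{aligned}
$$

Each program terminates. Its rules are single-headed, so the constraints of a state evolve independently. Only a constraint $\mathit{start}_i$ can offer a choice. There is such a constraint with two different results exactly if $u_i\,u(X)=v_i\,v(X)$ for some $i$ and $X$. Hence the program is confluent if and only if the instance has no solution. ∎

## 6 Discussion and Related Work

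The criteria of Duck, Stuckey and Sulzmann [8] and of Gall and Frühwirth [10] apply to more programs and invariants than Theorem 3. They do not give a decision procedure when the number of proof obligations is infinite. The first half of the proof of Lemma 4 is their argument, including the split property of [10], applied to numbers of constraints. The new part is the bound on the lists. To our knowledge, ground confluence was not known to be decidable for one-pass programs, even without an invariant or an equivalence.

Christiansen and Kirkeby [5, 6] represent infinite families of states at a meta-level and split them into cases. Rewriting induction is used to prove ground confluence of term rewrite systems [2, 11]. These methods cover programs outside our class, but they are not decision procedures. They are likely to remain preferable in practice. Our number $e$ comes from Dickson's lemma and is far too large for the test to be run as stated.

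The closest earlier technique is that of Harju and Karhumäki [12]. Worrell [22] gave another proof of their theorem with matrix algebras. The use of traces as coefficients in a skew field is taken from [12]. In that setting there are finitely many control states, and the proof takes place in a finite-dimensional vector space. Here a step may wait for constraints that were produced arbitrarily long before, and all terminating Petri nets are included.

Representing multi-set rules by polynomials is classical [16]. Lemma 1 combines standard arguments about Gröbner bases [9] with a bound on ascending chains in the manner of Seidenberg [21]. We include its proof because we need it uniformly over all skew fields. Lemmas 5 to 8 connect these tools with confluence.

Invariance under permutation of a single input has been studied for reducers by Chen, Song and Wu [4] and for formal series by Clemente [7]. The reduction to swaps and rotations in Lemma 8 is taken from there. The models of [3, 7] process one input and may copy data. One-pass programs may not copy data, but they consume several inputs in any order and synchronize through the store. Neither setting contains the other.

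## 7 Conclusion and Future Work

For terminating one-pass CHR programs with a linear invariant, ground confluence modulo list permutation is decided by finitely many test states (Theorem 3). This holds although the sets of minimal extensions are infinite and joinability may require induction. Copying, comparing or lengthening a stream makes the problem undecidable (Theorem 4).

Our proof leaves three questions open. The first is the complexity of the problem. The second is whether data variables may be copied, which would destroy the multi-affinity used in Lemma 3. The third is whether multi-headed programs that consume trees can be treated. In that case the number of unread inputs is no longer bounded along a computation.

## A Proofs

### A.1 Division by $t$

We prove Lemma 1. Assume $D\geq1$. Homogenize the generators with a new indeterminate $z_0$, and let $\tilde N$ be the left ideal of $K[z_0,\dots,z_n,t]$ that they generate.

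Order monomials first by total degree. Among monomials of the same degree, the one with the *smaller* exponent of $t$ is greater. Break the remaining ties lexicographically. This is a well-order that is compatible with multiplication. Write $\operatorname{lm}(F)$ for the greatest monomial of $F$. If $F$ is homogeneous and $t^j$ divides $\operatorname{lm}(F)$, then $t^j$ divides $F$.

Call a monomial *leading* if it is $\operatorname{lm}(F)$ for a non-zero homogeneous $F\in\tilde N$. Call a number $\delta\ge D$ *stable* if every leading monomial of degree at most $2\delta$ is divisible by one of degree at most $\delta$.

**Step 1: if $\delta$ is stable, every leading monomial is divisible by one of degree at most $\delta$.** For each leading monomial of degree at most $\delta$, choose a homogeneous element of $\tilde N$ in which it is the greatest monomial and has coefficient $1$. Let $G$ be the set of these elements.

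By repeatedly cancelling the greatest term, every non-zero homogeneous $F\in\tilde N$ of degree at most $2\delta$ can be written as
$$F=\sum_i c_i\mu_i g_i \tag{2}$$
with $c_i\in K\setminus\{0\}$, monomials $\mu_i$, elements $g_i\in G$, and $\mu_i\operatorname{lm}(g_i)\le\operatorname{lm}(F)$. In particular, $G$ generates $\tilde N$.

Let $F\in\tilde N$ be non-zero and homogeneous of any degree. It has a representation (2), possibly without the bound on the monomials. Choose one for which $M=\max_i\mu_i\operatorname{lm}(g_i)$ is least, and for which the fewest terms attain $M$.

Suppose that the first two terms both attain $M$. Then $\mu_1g_1-\mu_2g_2=\mu F'$, where $\mu=M/\operatorname{lcm}(\operatorname{lm}(g_1),\operatorname{lm}(g_2))$ and $F'\in\tilde N$ is zero or homogeneous of degree at most $2\delta$. All monomials of $\mu F'$ are smaller than $M$. By the preceding paragraph, $\mu F'$ has a representation all of whose terms stay below $M$. The identity
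$$c_1\mu_1g_1+c_2\mu_2g_2=c_1\mu F'+(c_1+c_2)\mu_2g_2$$
then gives a representation of $F$ with fewer terms attaining $M$, a contradiction. So exactly one term attains $M$. Hence $M=\operatorname{lm}(F)$, and it is divisible by some $\operatorname{lm}(g_i)$.

**Step 2: a stable number exists below a computable bound.** Suppose that none of $D,2D,\dots,2^{p-1}D$ is stable. Then there are leading monomials $\mu_1,\dots,\mu_p$ with $\deg\mu_i\le2^iD$, none of which is divisible by an earlier one.

Consider all sequences of monomials in $n+2$ indeterminates with these degree bounds and this non-divisibility property. They form a finitely branching tree, which has no infinite branch by Dickson's lemma. So the tree is finite, and its height $p_0$ can be computed from $n$ and $D$ by exhaustive search. Put $e=2^{p_0}D$. Then some $\delta\le e$ is stable. Let $G$ be the set chosen for it in Step 1.

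**Step 3: division.** Let $F\in\tilde N$ be non-zero, homogeneous and divisible by $t^{e+1}$. By Step 1, $\operatorname{lm}(F)=\mu\operatorname{lm}(g)$ for some $g\in G$. The degree of $g$ is at most $e$, so $t$ divides $\mu$ and $\mu g\in t\tilde N$. By the choice of the order, $\mu g$ is divisible by $t^{e+1}$.

Subtract the left multiple of $\mu g$ that cancels the greatest term of $F$. The remainder is again homogeneous, in $\tilde N$ and divisible by $t^{e+1}$. It is zero or has a smaller greatest monomial. By induction, $F\in t\tilde N$.

Now let $t^{e+1}f\in N$. Homogenize a representation of this polynomial by the generators to a common degree. This gives a homogeneous $F\in\tilde N$ that becomes $t^{e+1}f$ for $z_0=1$. Setting $z_0=1$ identifies no two monomials of the same degree, so $t^{e+1}$ divides $F$. Hence $F\in t\tilde N$, and therefore $t^{e+1}f\in tN$. Cancelling $t$ gives $t^ef\in N$. ∎

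### A.2 Construction of the Codes

We prove Lemma 2. Let $\mathcal C$ be the set of polynomials in $\mathbb Q[y][x]$ that are monic in $x$ and whose other coefficients are divisible by $y$. It contains $1$ and $x$ and is closed under products. For $p\in\mathcal C$, put
$$\langle p\rangle=y+xp .$$
This polynomial lies in $\mathcal C$ and differs from $x$. It is irreducible by Eisenstein's criterion for the prime $y$.

Number the constructors, and define $\nu$ with values in $\mathcal C$ by
$$
\begin{aligned}
\nu(n)&=x+ny &&\text{for an integer } n,\\
\nu([d_1,\dots,d_n])&=\textstyle\prod_{i=1}^n\langle\nu(d_i)\rangle &&\text{for a bag},\\
\nu(f(d_1,\dots,d_n))&=x^j\textstyle\prod_{i=1}^n\big\langle x^i\langle\nu(d_i)\rangle\big\rangle &&\text{for the constructor $f$ with number } j.
\end{aligned}
$$

By unique factorization, the code of a bag determines the multi-set of the codes of its elements. The code of a constructor term determines $j$ and the polynomials $x^i\langle\nu(d_i)\rangle$. Each of these determines $i$ and $\nu(d_i)$. By induction, $\nu$ is injective on each sort.

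The third formula is multi-affine. The same holds for the operations on bags and integers, because
$$
\begin{aligned}
\nu([d|L])&=\langle\nu(d)\rangle\,\nu(L), & \nu(n\pm n')&=\nu(n)\pm(\nu(n')-x),\\
\nu(L\mathbin{+\!\!+}L')&=\nu(L)\,\nu(L'), & \nu(n\cdot n')&=x+(\nu(n)-x)(\nu(n')-x)/y,
\end{aligned}
$$
where $L\mathbin{+\!\!+}L'$ is the concatenation.

Finally, regard a state other than $\bot$ as a value of an extended signature. Tags and constraint symbols are constructors, and the additional letters are constants. An unordered stream is the bag of its letters. An ordered stream is a term built from its letters by free list constructors. The state is the bag of its constraints.

Two states give the same value exactly if they are equivalent. Each datum of the state occurs once in this value, so the code is multi-affine. It lies in $\mathcal C$ and therefore differs from $\nu(\bot)=0$. ∎
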